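# A Short Proof of Chan's Approximation Bounds for Diameter, Width, Enclosing Cylinder, and Annulus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan showed that, in fixed dimension $d$, the diameter, width, smallest enclosing cylinder, and minimum-width annulus of $n$ points can be approximated within a factor $1+\varepsilon$ in time linear in $n$. We give a shorter proof of his main time bounds (those that use no advanced data structures), in the same real-RAM model. The largest saving is for the annulus. In homogeneous coordinates, its width is a convex piecewise-linear function of the center divided by a Lipschitz function that is at least $1/2$. One uniform grid, with one linear program per cell, therefore handles all annuli at once. The running time is $O(\varepsilon^{-d}n)$, or $O(n+\varepsilon^{-2d})$ after an elementary rounding step that serves all four problems.

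**Keywords:** geometric optimization, shape fitting, roundness, coresets, linear programming

## 1 Introduction

This note revisits the four problems treated by Chan [8]. The input is a set $P$ of $n\ge2$ points in $\mathbb{R}^d$, with $d\ge 2$ fixed, and we seek one of the following.

**Diameter:** two points of $P$ that are farthest apart.

**Width:** a thinnest slab containing $P$.

**Smallest enclosing cylinder:** a line whose largest distance to a point of $P$ is least.

**Minimum-width annulus:** two concentric spheres that have $P$ between them and whose radii differ least. As in [8], a slab counts as an annulus centered at infinity.

The answer may be off by a factor $1+\varepsilon$, where $0<\varepsilon<1$. We write $E=1/\varepsilon$, and hidden constants may depend on $d$. The model is a real RAM with the floor function, in which algebraic problems of constant size take constant time. In the terminology of [8], running time $O(E^cn)$ gives a *linear-time approximation scheme* (LTAS), and $O(n+E^c)$ gives a *strong* LTAS.

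**Known Proofs.** The longest argument in [8] concerns the annulus. It first computes a constant-factor approximation. It then treats narrow annuli by linear programs that carry an extra constraint built from that approximation. Wide annuli need a separate algorithm: either a search with grids on both the points and the centers, or the nonuniform grid of Agarwal, Aronov, Har-Peled, and Sharir [1]. For the cylinder, [8] uses a skewed point–line distance, an angle estimate, and a nonlinear change of variables. Its strong LTAS for the width rests on a bounding-box lemma of Barequet and Har-Peled [6].

The standard route today is through the $\varepsilon$-kernels of Agarwal, Har-Peled, and Varadarajan [2], simplified and accelerated in [9, 16]. One makes the point set fat by an affine map and then extracts a small subset. For the annulus, [2] lifts the points to $\mathbb{R}^{d+1}$ and works with accuracy $\varepsilon^2$ in order to take square roots afterwards. This reduces the number of points, but the problem must still be solved on the subset. The exact algorithms described in [8] would give exponents quadratic in $d$ for the three minimization problems, so recovering Chan's bounds this way requires a further approximation algorithm. For diameter and width, smaller exponents than those below are known by heavier methods [4, 5, 10].

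**The New Proof.** We prove the following.

**Theorem 1.1** *For fixed $d\ge2$, in the model above, a $(1+\varepsilon)$-factor approximation can be computed*

1. *for the diameter, in $O(n+E^{d-1/2})$ time;*
2. *for the width and the smallest enclosing cylinder, in $O(E^{(d-1)/2}n)$ time;*
3. *for the width and the smallest enclosing cylinder, in $O(n+E^{3(d-1)/2})$ time;*
4. *for the minimum-width annulus, in $O(E^dn)$ time, and also in $O(n+E^{2d})$ time.*

This contains the four numbered results in the introduction of [8] and the claim in its abstract that every one of the problems has a strong LTAS. Both annulus bounds are improved (Table 1). Remarks in [8] lower some exponents further, mainly by substituting advanced data structures; we do not reprove those refinements. We claim no record for any running time.

| problem | Chan [8] | this note |
|---|---|---|
| diameter | $n+E^{d-1/2}$ | same |
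| width, cylinder | $E^{(d-1)/2}n$ | same |
| width, cylinder | $n+E^{3(d-1)/2}$ | same |
| annulus | $E^dn\log E$ | $E^dn$ |
| annulus | $E^{(d-1)/2}n+E^{4d-1}$ | $n+E^{2d}$ |

*Table 1: The main time bounds, up to constant factors.*

**Techniques.** Three changes shorten the proof.

- The center of the annulus is written in homogeneous coordinates. Solving a linear program in each cell of a grid of centers is the idea of [1], and dividing the difference of the squared radii by their sum underlies Chan's narrow case. Homogenizing makes the space of centers compact. The case distinction, the preliminary approximation, and the nonuniform grid then all disappear.
- The cylinder is described by the classical exterior-product formula for the distance to a line. The argument for the width then applies unchanged.
- Points are rounded by sliding them along chords of the point set. This needs no bounding box, fattening map, or estimate of the optimum, and accuracy $\varepsilon$ suffices even for the annulus.

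Several ingredients are borrowed. The diameter recursion is Chan's Algorithm 4. The LTAS for the width is due to Duncan, Goodrich, and Ramos [13], and the use of cones goes back to [3, 15]. Keeping the two extreme points of each column comes from [6, 7]. Subsets with the size and the first property in Corollary 2.2 are known [2, 6], and our induction resembles the repeated projection that builds the box in [6]. Applying such a subset to lifted points is from [2]. We also recall the pairing of a lifted kernel with a grid from the later coreset literature (cf. [9, 16]), and claim no novelty for it.

The only result used without proof is the following standard one, which [8] also uses.

**Fact 1.2** *For a fixed number of variables ranging over a box, a linear function can be minimized in $O(n)$ time subject to $O(n)$ linear constraints (LP) [14], or subject to $O(n)$ convex quadratic constraints (CP) [11, 12].*

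In our programs the direction or center ranges over a bounded polytope, so the other variables can be confined to a large box. By rescaling $\varepsilon$, we may assume that it is below a constant depending on $d$, and it suffices to obtain a factor $1+O(\varepsilon)$.

## 2 Diameter

We first set up two tools, rounding and cones. For a finite set $X$ in a Euclidean space, $\operatorname{diam}X$ is its diameter and $\operatorname{rad}X$ is the radius of its smallest enclosing ball. For a set of numbers, $\operatorname{diam}X=\max X-\min X$.

**Rounding.** Call the last coordinate axis *vertical*, and put
$$K(P)=\operatorname{conv}\{p-q\mid p,q\in P\}.$$
This set is convex and symmetric about the origin. Points that come to coincide below are kept as separate copies.

**Lemma 2.1** *Let $P$ consist of $n$ points in $\mathbb{R}^k$, with $k\ge1$ fixed. In $O(n+E^{k-1})$ time we can move each $p\in P$ to a point $p'\in p+\varepsilon K(P)$, so that the moved points lie on $O(E^{k-1})$ vertical lines, and group them by line.*

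**Proof:** For $k=1$ nothing has to move. Let $k\ge2$ and $K=K(P)$. Let $p^-,p^+\in P$ have the smallest and largest first coordinates. For each $p\in P$, write its first coordinate as $p^-_1+\lambda(p^+_1-p^-_1)$ with $\lambda\in[0,1]$, taking $\lambda=0$ if $p_1^+=p_1^-$. Let $\lambda'$ be a multiple of $\varepsilon$ nearest to $\lambda$, and move $p$ to
$$p+(\lambda'-\lambda)(p^+-p^-).$$
Each displacement lies in $\frac\varepsilon2K$. Bucketing by $\lambda'$ divides the moved points into $O(E)$ groups $P_i$, each with constant first coordinate. The difference of two moved points lies in $(1+\varepsilon)K$, so $K(P_i)\subseteq2K$.

Now recurse on each $P_i$ inside its hyperplane, with $\varepsilon/4$ in place of $\varepsilon$. The further displacement lies in $\frac\varepsilon4K(P_i)\subseteq\frac\varepsilon2K$, so the total lies in $\varepsilon K$. There are $O(E)\cdot O(E^{k-2})$ lines, and the time is $O(n+E)+\sum_iO(|P_i|+E^{k-2})=O(n+E^{k-1})$. $\square$

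**Corollary 2.2** *Within the same time we can find $Q\subseteq P$ of size $O(E^{k-1})$ with two properties.*

*(i) For every linear map $L$ from $\mathbb{R}^k$ to a Euclidean space,*
$$\operatorname{diam}L(Q)\ge(1-4\varepsilon)\operatorname{diam}L(P),\qquad \operatorname{rad}L(Q)\ge(1-4\varepsilon)\operatorname{rad}L(P).$$

*(ii) If $\pi$ deletes the last coordinate, every point of $\pi(P)$ is within $2\varepsilon\operatorname{diam}\pi(P)$ of a point of $\pi(Q)$.*

**Proof:** On each line take the highest and the lowest moved point, and let $Q$ consist of their originals. Given $p\in P$, let $q,r\in Q$ be the points chosen for its line, so that $p'=\mu q'+(1-\mu)r'$ with $\mu\in[0,1]$. Undoing the moves gives
$$p\in\mu q+(1-\mu)r+2\varepsilon K(P).$$
Vectors in $L(K(P))$ have length at most $\operatorname{diam}L(P)$. So every point of $L(P)$ is within $\delta=2\varepsilon\operatorname{diam}L(P)$ of $\operatorname{conv}L(Q)$. Hence $\operatorname{diam}L(P)\le\operatorname{diam}L(Q)+2\delta$ and $\operatorname{rad}L(P)\le\operatorname{rad}L(Q)+\delta$. Since $\delta\le4\varepsilon\operatorname{rad}L(P)$, this proves (i).

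For (ii), $\pi(p')=\pi(q')$ gives $\pi(p)-\pi(q)\in2\varepsilon\,\pi(K(P))$. $\square$

**Cones.** Place a grid of spacing $1/\lceil\sqrt{dE}\,\rceil$ on the boundary of $[-1,1]^d$, and normalize its vertices to get a set $V_d$ of $O(E^{(d-1)/2})$ unit vectors. Normalization does not increase distances between vectors of length at least 1. So every unit vector $u$ is within $\sqrt\varepsilon$ of some $a\in V_d$, and then
$$a\cdot u\;=\;1-\tfrac12\|a-u\|^2\;\ge\;1/(1+\varepsilon).\tag{1}$$

**Algorithm (Rounding + Cones + Recursion).** This is Chan's recursion, with Corollary 2.2 in place of his grid. In dimension 1, return the two extreme points. In dimension $d\ge2$, replace $P$ by $Q$, which retains at least $1-4\varepsilon$ of the diameter by (i). For $a\in V_2$ define
$$L_a(x)=(a_1x_1+a_2x_2,\,x_3,\ldots,x_d)\in\mathbb{R}^{d-1}.$$
No $L_a$ lengthens a vector. By (1) in the first two coordinates, every $x$ satisfies $\|L_a(x)\|\ge\|x\|/(1+\varepsilon)$ for some $a$. So we solve the problem recursively on each $L_a(Q)$ and return the longest of the corresponding pairs in $Q$. Each of the $d-1$ levels loses a factor $1+O(\varepsilon)$.

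The running time satisfies $T_1(n)=O(n)$ and
$$T_d(n)=O(n+E^{d-1})+O(E^{1/2})\,T_{d-1}(O(E^{d-1})).$$
Induction gives $T_d(n)=O(n+E^{d-1/2})$, which is part 1 of the theorem.

## 3 Width

The thinnest enclosing slab with normal $v\neq0$ has width $N(v)/\|v\|$, where
$$N(v)=\operatorname{diam}\{v\cdot p\mid p\in P\}.$$
We state the method of [13] in a form that also covers the next section. For $a\in V_d$, let $H_a=\{v\in[-2,2]^d\mid a\cdot v=1\}$.

**Lemma 3.1** *Let $N:\mathbb{R}^d\to[0,\infty)$ be continuous, with $N(\lambda v)=\lambda N(v)$ for $\lambda>0$. If $v$ minimizes $N$ over $\bigcup_{a\in V_d}H_a$, then $N(v)/\|v\|\le(1+\varepsilon)\min_{\|u\|=1}N(u)$.*

**Proof:** Let $u$ be a minimizing unit vector and choose $a$ as in (1). Then $u/(a\cdot u)\in H_a$. Since $\|v\|\ge1$,
$$N(v)/\|v\|\;\le\;N(v)\;\le\;N(u)/(a\cdot u)\;\le\;(1+\varepsilon)N(u).\qquad\square$$

**Algorithm 1 (Cones + LP).** For each $a\in V_d$, minimize $N$ over $H_a$ by the linear program
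$$\begin{array}{ll}\text{minimize}&\beta-\alpha\\ \text{subject to}&\alpha\le v\cdot p\le\beta\quad(\forall p\in P)\\&v\in H_a.\end{array}$$
Keep the solution of least value. By Lemma 3.1, this is an LTAS with running time $O(E^{(d-1)/2}n)$.

**Algorithm 2 (Rounding + Algorithm 1).** By Corollary 2.2(i), replacing $P$ by $Q$ multiplies each $N(v)$ by a factor between $1-4\varepsilon$ and 1. So the direction that Algorithm 1 finds for $Q$ is within a factor $1+O(\varepsilon)$ of optimal for $P$. One pass over $P$ gives the slab. As $|Q|=O(E^{d-1})$, the total time is $O(n+E^{3(d-1)/2})$.

## 4 Smallest Enclosing Cylinder

We replace the inner product by the exterior product
$$v\wedge p=(v_ip_j-v_jp_i)_{i<j}\in\mathbb{R}^{\binom d2}.$$
Lagrange's identity reads $\|v\wedge p\|^2=\|v\|^2\|p\|^2-(v\cdot p)^2$. It shows that, for $v\ne0$, the linear map $p\mapsto(v\wedge p)/\|v\|$ is the orthogonal projection onto $v^\perp$ followed by an isometric embedding. The embedding preserves $\operatorname{rad}$, because projecting a ball's center onto a subspace moves it no farther from any point of that subspace.

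The thinnest enclosing cylinder with direction $v$ has as its cross-section the smallest ball around the projection of $P$ onto $v^\perp$. Its radius is therefore $N(v)/\|v\|$, where now
$$N(v)=\operatorname{rad}\{v\wedge p\mid p\in P\}.$$

**Algorithm 1 (Cones + CP).** This $N$ satisfies the hypotheses of Lemma 3.1. Since $v\wedge p$ is linear in $v$, minimizing $N^2$ over $H_a$ is the convex program
$$\begin{array}{ll}\text{minimize}&Z\\ \text{subject to}&\|v\wedge p-m\|^2\le Z\quad(\forall p\in P)\\&v\in H_a,\ m\in\mathbb{R}^{\binom d2}.\end{array}$$
Solve it for each $a\in V_d$ and keep the solution of least value. One more CP finds the smallest ball around the projection of $P$ along this $v$, and hence the cylinder. The time is $O(E^{(d-1)/2}n)$.

**Algorithm 2 (Rounding + Algorithm 1).** Since $v\wedge p$ is also linear in $p$, Corollary 2.2(i) applies exactly as for the width. We find the direction using $Q$ and the final ball using $P$, in $O(n+E^{3(d-1)/2})$ time. This completes parts 2 and 3.

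## 5 Minimum-Width Annulus

Translate and scale, in $O(n)$ time, so that $0\in P$ and $\max_{p\in P}\|p\|=1$. We represent centers by points on the upper half of the boundary of a cube:
$$S=\{(v,t)\in\mathbb{R}^d\times\mathbb{R}\mid \|(v,t)\|_\infty=1,\ t\ge0\}.$$
A point with $t>0$ stands for the center $v/t$. A point $(v,0)$ stands for the center at infinity of the slabs with normal $v$. Every center is represented. Define
$$N(v,t)=\operatorname{diam}\{\,t\|p\|^2-2v\cdot p\mid p\in P\,\},$$
$$D(v,t)=\max_{p\in P}\|tp-v\|+\min_{p\in P}\|tp-v\|.$$

**Lemma 5.1** *For all $(v,t),(v',t')\in S$:*

*(a) $D(v,t)\ge1/2$;*

*(b) $|D(v,t)-D(v',t')|\le2(\|v-v'\|+|t-t'|)$;*

*(c) the thinnest enclosing annulus with center $(v,t)$ has width $N(v,t)/D(v,t)$.*

**Proof:** (a) The point $0\in P$ gives $\|v\|\le D$. A point $p\in P$ of norm 1 gives $t\le\|tp-v\|+\|v\|\le2D$. On $S$, either $\|v\|\ge1$ or $t=1$.

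(b) Since $\|p\|\le1$, each $\|tp-v\|$ changes by at most $\|v-v'\|+|t-t'|$. So do their maximum and their minimum.

(c) For $t>0$, let $y$ and $z$ be the smallest and largest distances from $v/t$ to the points of $P$. The number $t\|p\|^2-2v\cdot p$ differs from $t\|p-v/t\|^2$ by a term independent of $p$. Thus $N=t(z^2-y^2)$ and $D=t(z+y)$, so $N/D=z-y$. For $t=0$, we have $N/D=\operatorname{diam}\{v\cdot p\mid p\in P\}/\|v\|$, the width of the slab. $\square$

**Algorithm 1 (Grid + LP).** Cut $S$ into $O(E^d)$ cubes of dimension $d$ and side $1/\lceil E\rceil$. In each cell $C$, minimize $N$ by the linear program
$$\begin{array}{ll}\text{minimize}&\beta-\alpha\\ \text{subject to}&\alpha\le t\|p\|^2-2v\cdot p\le\beta\quad(\forall p\in P)\\&(v,t)\in C.\end{array}$$
Evaluate $N/D$ at each solution and return the best. This takes $O(E^dn)$ time.

To prove correctness, let $c^*$ minimize the continuous function $N/D$ on the compact set $S$. By (c), it is an optimal center. Let $c$ be the solution found in a cell containing $c^*$, so that $N(c)\le N(c^*)$. By (b) and then (a),
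$$D(c)\;\ge\;D(c^*)-2(\sqrt d+1)\varepsilon\;\ge\;(1-O(\varepsilon))\,D(c^*).$$
Hence $N(c)/D(c)\le(1+O(\varepsilon))\,N(c^*)/D(c^*)$.

**Algorithm 2 (Rounding + Algorithm 1).** Apply Corollary 2.2 to the lifted points $(p,\|p\|^2)\in\mathbb{R}^{d+1}$. In $O(n+E^d)$ time, this selects a subset $Q\subseteq P$ of size $O(E^d)$. Define $N_Q$ and $D_Q$ as above with $Q$ in place of $P$, keeping the same coordinates.

The expression $t\|p\|^2-2v\cdot p$ is linear in the lifted point. So property (i) gives
$$(1-4\varepsilon)N\le N_Q\le N.$$
By property (ii), every point of $P$ is within $2\varepsilon\operatorname{diam}P\le4\varepsilon$ of $Q$. Since $t\le1$, passing to $Q$ lowers the maximum in $D$ by at most $4\varepsilon$ and raises the minimum by at most $4\varepsilon$. So
$$|D_Q-D|\le4\varepsilon\le8\varepsilon D.$$
Thus $N_Q/D_Q$ and $N/D$ agree within a factor $1+O(\varepsilon)$ throughout $S$.

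Now run Algorithm 1 with $N_Q$ and $D_Q$. Its analysis applies, because $D_Q\ge1/4$ for small $\varepsilon$ and $D_Q$ still satisfies (b). The center it returns is therefore within a factor $1+O(\varepsilon)$ of optimal for $P$, and one pass over $P$ gives the annulus. The total time is $O(n+E^d\cdot E^d)$. This proves part 4 and completes the proof of Theorem 1.1. $\square$

> **Remark:** If the output is a slab $(v,0)$ of positive width, it can be replaced by an annulus with a finite center. Take $t=\varepsilon\min\{1,N(v,0)\}$. Then $N(v,t)\le N(v,0)+t\le(1+\varepsilon)N(v,0)$, and $D(v,t)\ge(1-4\varepsilon)D(v,0)$ by (a) and (b). So the width grows by a factor at most $1+O(\varepsilon)$. If the slab has width 0, a finite center of the same quality exists exactly when $P$ is cospherical, which is decided by a linear system.
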